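# SHARP BOUNDS FOR THE NORMAL EXTREMALS OF SMOOTH-CONVEX PROBLEMS OF CLASS C²

Claude

*Autonomous unpublished manuscript*

Mezei [2] carried the multiplier rule of Ioffe and Tichomirov [1] over to countably many inequality constraints, with a finitely additive measure as multiplier. A necessary condition is improved by making it admit fewer candidates, and here we ask how large the set of their costs can be. We treat the normal form of the rule, for problems of class $C^2$ with $m\le\infty$ inequality constraints and no equality constraint. We prove a best possible inequality between the packing dimension of the candidates in the smooth variable and the Hausdorff dimension of their costs. We also find all pairs $(n,m)$, with $n$ the number of smooth variables, for which the costs must form a null set. The candidates in our examples survive every necessary condition which, like the rule itself, depends only on the germs of the data in the smooth variable. With countably many constraints a whole interval of costs can survive already for $n=1$; with finitely many this is impossible.

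For $m=0$ the estimates and the sets attaining them belong in substance to the classical theory of critical values [3, 4, 5]; see [6] for differences of convex functions. The Sard theorems of [7] for semi-infinite programs require a countable compact family of sufficiently smooth functions, whereas the control set below is arbitrary. Assertion b) of our theorem is close to the envelope theorem for saddle points in [8]. As far as we know, the sharp inequality for $1\le m<\infty$, the distinction between one and two constraints in the plane, and the example for $m=\infty$ are new.

Let $X$ be a real Banach space, $U$ a set and $m\in\{0,1,\dots,\infty\}$. Put $Z:=\mathbf R^m$ with the maximum norm if $m<\infty$, and $Z:=l^\infty$ if $m=\infty$. Given $f_0:X\times U\to\mathbf R$ and $g=(f_1,f_2,\dots):X\times U\to Z$, our problem is

$$f_0(x,u)\to\inf,\tag{1}$$

$$(x,u)\in X\times U,\tag{2}$$

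$$g(x,u)\le0.\tag{3}$$

We call it a *smooth-convex problem of class $C^2$* if

A) $f_0(\cdot,u)$ and $g(\cdot,u)$ are twice continuously Fréchet differentiable for each $u\in U$,

B) $f_0(x,\cdot)$ and $g(x,\cdot)$ are bounded for each $x\in X$,

C) given $x\in X$, $u^1,u^2\in U$ and $\alpha\in[0,1]$, some $\bar u\in U$ satisfies $f_i(x,\bar u)\le\alpha f_i(x,u^1)+(1-\alpha)f_i(x,u^2)$ for all $i\ge0$.

For $\lambda\in Z^*$ put

$$\mathcal L(x,u,\lambda):=f_0(x,u)+\langle\lambda,g(x,u)\rangle.$$

A point $(x_*,u_*)$ satisfying (3) is a *normal extremal* if, for some multiplier $\lambda\ge0$,

$$\partial_1\mathcal L(x_*,u_*,\lambda)=0,\tag{4}$$

$$\mathcal L(x_*,u_*,\lambda)=\min_{u\in U}\mathcal L(x_*,u,\lambda),\tag{5}$$

$$\langle\lambda,g(x_*,u_*)\rangle=0.\tag{6}$$

These are the conditions of [2] with the multiplier of the cost equal to 1. This normalization is always possible if $\sup_{i\ge1}f_i(x_*,u)<0$ for some $u$.

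We call a normal extremal $(x_*,u_*)$ *irremovable* if $f_0$ can be replaced by a function $\tilde f_0$ so that A)–C) still hold, $(x_*,u_*)$ becomes a global minimum point, and for each $u\in U$ we have $\tilde f_0(\cdot,u)=f_0(\cdot,u)$ on a neighbourhood of $x_*$ depending on $u$. Such a point satisfies every condition which is necessary for a minimum in all problems A)–C) and depends only on $u_*$ and the germs at $x_*$ of the functions $f_0(\cdot,u)$, $g(\cdot,u)$. This includes conditions on derivatives of any order. It does not include conditions requiring uniformity in $u$. By contrast, if $X$ is separable, the true local minima have only countably many costs.

We call a problem *elementary* if $X=\mathbf R^n$, $U$ is convex, all $f_i$ are affine in $u$, $f_0$ is a convex polynomial of degree at most two in $x$, $g$ is affine in $x$, the coefficients are bounded uniformly in $u$ and $i$, and some control makes every constraint function identically $-1$. Elementary problems satisfy A)–C).

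We write $\operatorname{pr}$ for the projection onto $X$, and $\dim_H$, $\dim_P$ for Hausdorff and packing dimension. The latter is the infimum of the numbers $D$ such that the set is a countable union of totally bounded sets of upper box dimension less than $D$. For $0\le d\le1$ put $D_\infty(d):=d$ and, for finite $m$,

$$D_m(d):=\begin{cases}\dfrac{md}{m-d},&\text{if }\ d<\Big(1-\dfrac1{\sqrt2}\Big)m,\\[2ex] 2d-(3-2\sqrt2)\,m,&\text{otherwise.}\end{cases}\tag{7}$$

**Theorem** *(the costs of normal extremals). Suppose that $E$ is a set of normal extremals of a smooth-convex problem* (1)–(3) *of class $C^2$ with $m$ constraints. Then*

*a) $\dim_P\operatorname{pr}E\ge D_m(\dim_Hf_0(E))$,*

*b) $f_0(E)$ is a Lebesgue null set if $\operatorname{pr}E$ has σ-finite one-dimensional Hausdorff measure and each point of $E$ has a countably additive multiplier; in particular, if $X=\mathbf R$ and $m<\infty$,*

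*c) $f_0(E)$ is a null set if $X=\mathbf R^2$ and $m\le1$.*

*In the opposite direction,*

*d) for every $m$ and $0<d\le1$ there is an elementary problem with $m$ constraints and a set $E$ of irremovable extremals such that*

$$\dim_Hf_0(E)=d,\qquad\dim_P\operatorname{pr}E=D_m(d),$$

*and $f_0(E)=[0,1]$ if $d=1$; here $n=m+3$ for finite $m$, and $n=1$ for $m=\infty$,*

*e) if $n=1$ and $m=\infty$, or $n=2$ and $m\ge2$, or $n\ge3$, there is an elementary problem on $\mathbf R^n$ with $m$ constraints in which every number of $[0,1]$ is the cost of an irremovable extremal.* □

Thus the least packing dimension of $\operatorname{pr}E$ that allows an interval of costs is as follows.

| $m$ | $0$ | $1$ | $2$ | $3$ | $4\le m<\infty$ | $\infty$ |
|---|---|---|---|---|---|---|
| $D_m(1)$ | $2$ | $2\sqrt2-1$ | $4\sqrt2-4$ | $6\sqrt2-7$ | $m/(m-1)$ | $1$ |

**Proof.** The letter $c$ denotes positive constants which may change from line to line. For two indices $s,t$ we write $\Delta x:=x_t-x_s$, and similarly for other quantities.

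By a *system* we mean a bounded family $(x_s,v_s,\lambda_s,B_s)_{s\in S}$ in $X\times\mathbf R\times Z^*\times L(X,Z)$, with $\lambda_s\ge0$, such that for some $C\ge0$

$$\Delta v\le\langle\Delta\lambda,B_s\Delta x\rangle+C\|\Delta x\|^2\qquad(s,t\in S).\tag{8}$$

Interchanging $s$ and $t$, we see that every system satisfies

$$|\Delta v|\le c\,\|\Delta x\|\,\big(\|\Delta x\|+\|\Delta\lambda\|\big).\tag{9}$$

In particular, $v_s$ is a Lipschitz function of $x_s$. Two observations reduce the theorem to statements about systems.

1\. *If $\operatorname{pr}E$ is separable, then $E$ splits into countably many parts, each giving a system in which $v_s$ is the cost.*

For $s=(x_s,u_s)\in E$ choose a multiplier $\lambda_s$, and put $v_s:=f_0(x_s,u_s)$, $B_s:=\partial_1g(x_s,u_s)$. For $k\in\mathbf N$ consider those $s$ for which $|v_s|,\|\lambda_s\|,\|B_s\|\le k$ and the first order Taylor remainders of $f_0(\cdot,u_s)$ and $g(\cdot,u_s)$ at $x_s$ have norm at most $k\|h\|^2$ for $\|h\|\le1/k$. By A) these sets cover $E$. Split each into countably many parts whose projections have diameter at most $1/k$. For $s,t$ in one part, (5) and (6) give

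$$v_t\le\mathcal L(x_t,u_s,\lambda_t)\le\mathcal L(x_s,u_s,\lambda_t)+\partial_1\mathcal L(x_s,u_s,\lambda_t)\Delta x+k(k+1)\|\Delta x\|^2.$$

The first term on the right is at most $v_s$ by (3). The second equals $\langle\Delta\lambda,B_s\Delta x\rangle$ by (4). This proves (8).

2\. *For every system in $X=\mathbf R^n$ there is an elementary problem having an irremovable extremal of cost $v_s$ above each $x_s$.*

By (9) we may discard repetitions and assume the $x_s$ distinct. Add a new index $o$, and let $U$ be the set of finitely supported probability measures on $S\cup\{o\}$. On the Dirac measures put

$$f_0(x,\delta_s):=v_s-\langle\lambda_s,B_s(x-x_s)\rangle+(C+1)|x-x_s|^2,\qquad g(x,\delta_s):=B_s(x-x_s),$$

$$f_0(x,\delta_o):=1+\sup_{s\in S}(v_s+\|\lambda_s\|),\qquad g(x,\delta_o):=(-1,-1,\dots),$$

and extend affinely in $u$. This problem is elementary.

Fix $t\in S$. We have $g(x_t,\delta_t)=0$ and

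$$\mathcal L(x,\delta_t,\lambda_t)=v_t+(C+1)|x-x_t|^2.$$

For $s\ne t$ the polynomial $q_s(x):=v_t-\mathcal L(x,\delta_s,\lambda_t)$ is negative at $x_t$. This follows from (8) if $s\in S$, and from the definition if $s=o$. Hence $(x_t,\delta_t)$ is a normal extremal of cost $v_t$.

For $s\ne t$ choose a smooth function $\chi_s:\mathbf R\to[0,1]$ which equals 1 on $[0,\infty)$ and vanishes near $q_s(x_t)$. Put

$$\tilde f_0(x,u):=f_0(x,u)+\sum_{s\ne t}u(\{s\})\,q_s(x)\,\chi_s(q_s(x)).$$

Conditions A)–C) still hold. For each $u$ the sum is finite and vanishes near $x_t$. Since $\tau\chi_s(\tau)\ge\tau$ for all real $\tau$, we have $\tilde f_0+\langle\lambda_t,g\rangle\ge v_t$ on $X\times U$. Therefore $\tilde f_0\ge v_t$ wherever (3) holds, and $(x_t,\delta_t)$ is irremovable.

We can now prove b). By the first observation it suffices to consider a system with $\lambda_s$ in $l^1$ or $\mathbf R^m$, for which $A:=\{x_s\}$ has $\mathcal H^1(A)<\infty$. Given $\varepsilon>0$, separability allows us to split $S$ into countably many parts on which $\|\Delta x\|+\|\Delta\lambda\|\le\varepsilon$. By (9), $v$ is $c\varepsilon$-Lipschitz on the closure in $A$ of the projection of each part. Making these closures disjoint, we get a partition of $A$ into relatively Borel sets. Thus $v(A)$ has outer measure at most $c\varepsilon\mathcal H^1(A)$, and b) follows.

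For the other assertions we treat separately countably many constraints, finitely many constraints, and the plane. We shall use the sets

$$\Sigma_d:=\Big\{\sum_{R\ge1}\varepsilon_R2^{-R/d}\ \Big|\ \varepsilon_R\in\{0,1\}\Big\}\qquad(0<d\le1).$$

Their Hausdorff and packing dimensions equal $d$, and $\Sigma_1=[0,1]$.

*Case 1.* Let $m=\infty$. Assertion a) holds because $v$ is a Lipschitz function of $x$ on each system.

To prove d), enumerate the rationals as $r_1,r_2,\dots$. For $s\in\Sigma_d$ put $x_s:=v_s:=s$. Let the $i$-th coordinate of $B_sh$ be $h$ if $r_i>s$, and $0$ otherwise. Choose indices $i_j$ for which $r_{i_j}$ increases strictly to $s$, and define $\langle\lambda_s,z\rangle$ by applying a fixed Banach limit to $(z_{i_j})_j$. Then $\langle\lambda_t,B_sh\rangle$ equals $h$ for $t>s$ and $0$ for $t\le s$. Consequently

$$\langle\Delta\lambda,B_s\Delta x\rangle=\max(t-s,0)\ge\Delta v.$$

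This is (8) with $C=0$, and the second observation gives d).

*Case 2.* Let $m<\infty$.

*a) The inequality.* We shall show that

$$\dim_Hf_0(E)\le\theta^2\dim_P\operatorname{pr}E+(1-\theta)^2m\qquad(1/\sqrt2\le\theta\le1).\tag{10}$$

With $d=\dim_Hf_0(E)$, the choices $\theta=1-d/m$ and $\theta=1/\sqrt2$ give the two lines of (7).

We may assume that $\dim_P\operatorname{pr}E<D<\infty$. Hausdorff dimension is countably stable, so it suffices to treat one system for which $\{x_s\}$ has upper box dimension less than $D$. The closure of $\{(x_s,\lambda_s,v_s)\}$ is then compact and satisfies (9). Let $0<d<\dim_H\{v_s\}$. Frostman's lemma and a Borel selection give a random point $(x,\lambda,v)$ of this closure such that $v$ falls into any interval of length $r$ with probability at most $cr^d$.

Fix integers $q,N\ge2$; the constants $c$ will depend on neither. For $1\le a\le N$ choose a $q^{-a}$-net of at most $cq^{Da}$ points in the closure of $\{x_s\}$. Let $\xi_N$ be the point of the $N$-th net nearest to $x$, and successively let $\xi_a$ be the point of the $a$-th net nearest to $\xi_{a+1}$. Ties are broken by a fixed order, and $\xi_0$ is constant. Thus $\xi_a$ determines $\xi_{a-1}$, and $\|x-\xi_a\|\le cq^{-a}$. Construct $\zeta_0,\dots,\zeta_N$ from $\lambda$ in the same way, using nets of at most $cq^{mb}$ points. Finally put $V_p:=\lfloor q^pv\rfloor$.

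Let $H$ and $I$ denote Shannon entropy and mutual information. We have

$$H(\xi_a)\le Da\log q+c,\qquad H(\zeta_b)\le mb\log q+c,\qquad H(V_p)\ge dp\log q-c.\tag{11}$$

If $p/2\le a\le p\le N$, then by (9) the pair $(\xi_a,\zeta_{p-a})$ determines $v$ up to $cq^{-p}$. Hence

$$H(V_p\mid\xi_a,\zeta_{p-a})\le c.\tag{12}$$

For $1\le a,b\le N$ define the nonnegative numbers

$$w(a,b):=I(\xi_a;\zeta_b\mid\xi_{a-1},\zeta_{b-1}),\qquad w(a,\infty):=H(\xi_a\mid\xi_{a-1},\zeta_N).$$

The chain rule gives, for $b\le N$,

$$\sum_{b'\le b}w(a,b')=I(\xi_a;\zeta_b\mid\xi_{a-1}),\qquad\sum_aw(a,b)\le H(\zeta_b)-H(\zeta_{b-1}).$$

When $b=\infty$ is included, it also gives $\sum_bw(a,b)=H(\xi_a)-H(\xi_{a-1})$.

Let $1\le p\le N$ and $a_0:=\lceil p/2\rceil$. By (12) with $a=p$,

$$H(V_p)\le c+I(V_p;\xi_p)\le c+H(\xi_{a_0})+\sum_{a_0<a\le p}I(V_p;\xi_a\mid\xi_{a-1}).$$

In the last sum

$$I(V_p;\xi_a\mid\xi_{a-1})\le I(\xi_a;\zeta_{p-a+1}\mid\xi_{a-1})+H(V_p\mid\xi_{a-1},\zeta_{p-a+1}),$$

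and the final term is at most $c$ by (12). Since $2a_0\le p+1$, we obtain

$$H(V_p)\le cp+\sum_{a+\min(a,b)\le p+1}w(a,b).\tag{13}$$

Divide (13) by $(p+1)(p+2)$ and sum over $p\le N$. By (11), for fixed $q$ and $N\to\infty$,

$$(d\log q-c)\log N\le\sum_{a,b}\frac{w(a,b)}{a+\min(a,b)}+O(1).$$

The Cauchy–Schwarz inequality and $\theta^2\ge1/2$ show that

$$\frac1{a+\min(a,b)}=\max\Big(\frac1{a+b},\frac1{2a}\Big)\le\frac{\theta^2}a+\frac{(1-\theta)^2}b.$$

Partial summation and (11) give

$$\sum_{a,b}\frac{w(a,b)}a=\frac{H(\xi_N)}N+\sum_{a<N}\frac{H(\xi_a)}{a(a+1)}\le D\log q\,\log N+O(1).$$

In the same way $\sum w(a,b)/b\le m\log q\,\log N+O(1)$. Letting $N\to\infty$, we find

$$d\le\theta^2D+(1-\theta)^2m+c/\log q.$$

Now $q\to\infty$ yields (10).

*b) The examples.* Let $\gamma_j>0$ and $\sum2^j\gamma_j<\infty$. Put $\ell_j:=\sum_{i>j}2^{i-j-1}\gamma_i$ and

$$\varphi(\varepsilon):=\sum_{j\ge1}\varepsilon_j(\ell_{j-1}-\ell_j)\qquad(\varepsilon\in\{0,1\}^{\mathbf N}).$$

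If $\varepsilon,\varepsilon'$ first differ at the place $j$, with $\varepsilon_j<\varepsilon'_j$, then

$$\varphi(\varepsilon')-\varphi(\varepsilon)\ge\ell_{j-1}-2\ell_j=\gamma_j.\tag{14}$$

Write $\psi$ for this map when $\gamma_j=j^{-2}2^{-j}$, and $\varphi_\delta$ when $\gamma_j=j^22^{-j/\delta}$ with $0<\delta<1$. The range of $\varphi_\delta$ is covered by $2^j$ intervals of length $\ell_j\le cj^22^{-j/\delta}$, so its upper box dimension is at most $\delta$.

Put $\mu:=\min(d/m,\,1-1/\sqrt2)$, with $\mu:=0$ if $m=0$, and put $\nu:=(d-m\mu)/3$. Let $\pi_k:=\mu$ for $1\le k\le m$ and $\pi_k:=\nu$ for $m<k\le m+3$. If $\nu=0$, omit the last three indices and set the corresponding coordinates of $x$ equal to zero.

Arrange all pairs $(k,j)$, $j\ge1$, in a sequence along which $j/\pi_k$ does not decrease. Since $\sum\pi_k=d$, the position of $(k,j)$ is

$$R(k,j)=dj/\pi_k+O(1).$$

Let $s=(\varepsilon^k)_k$ run over all tuples of 0–1 sequences. Define $v_s:=\sum_kv^k$, $x_s:=(x^k)_k$ and $\lambda_s:=(\lambda^k)_{k\le m}$ by

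$$v^k:=\sum_j\varepsilon^k_j\,2^{-R(k,j)/d},\qquad\lambda^k:=\psi(\varepsilon^k),\qquad x^k:=\begin{cases}\varphi_{\mu/(1-\mu)}(\varepsilon^k),&k\le m,\\ \varphi_{2\nu}(\varepsilon^k),&k>m.\end{cases}$$

If the $k$-th sequences of $s$ and $t$ first differ at $j$, then $|\Delta v^k|\le c\,2^{-j/\pi_k}$. On the other hand, (14) gives

$$\Delta x^k\Delta\lambda^k\ge2^{-j/\mu}\quad(k\le m),\qquad(\Delta x^k)^2\ge2^{-j/\nu}\quad(k>m).$$

Summing over $k$, we obtain (8) with $B_sh:=c(h_1,\dots,h_m)$ and $C:=c$.

The numbers $v_s$ fill $\Sigma_d$. The upper box dimension of $\{x_s\}$ is at most

$$\frac{m\mu}{1-\mu}+6\nu=D_m(d).$$

The second observation and assertion a) now give d).

*Case 3.* Let $X=\mathbf R^2$.

*a) Two constraints.* We construct a system whose values fill $[0,1]$. It comes from a self-affine family of incident points and lines, generated by similarities of the Heisenberg group. Self-affine point-line configurations are used for a different extremal question in [9], and ordered sets of a related kind occur as the vertical curves of [10, 11].

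For $P=(z,y,\eta)$ and $P'=(z',y',\eta')$ in $\mathbf R^3$ put

$$\Omega(P,P'):=z'-z+\eta(y'-y).$$

Let $N:=12000$, $M:=11000$ and $\sigma:=1/100$. Define $P_i=(z_i,y_i,\eta_i)$ for $0\le i<N$ by

$$P_{4l}:=(3l,0,1),\quad P_{4l+1}:=(3l,1,1),\quad P_{4l+2}:=(3l+1,1,0),\quad P_{4l+3}:=(3l+2,0,0).$$

Then

$$\Omega(P_i,P_k)\ge1,\qquad\Omega(P_k,P_i)\le-1\qquad(i<k).\tag{15}$$

This is clear if $z_k-z_i\ge2$. Up to a shift by a multiple of 4, the remaining pairs are $(0,1)$, $(0,2)$, $(1,2)$, $(2,3)$, $(3,4)$, $(3,5)$, and for these it follows by substitution.

The contractions

$$T_i(z,y,\eta):=(z_i+\sigma^2z-\sigma\eta_iy,\ y_i+\sigma y,\ \eta_i+\sigma\eta)$$

map the box $W:=[-1,9000]\times[0,2]^2$ into itself. Expanding, we find

$$\Omega(T_iP,T_kP')=\Omega(P_i,P_k)+\sigma^2\Omega(P,P')+\sigma\big[(\eta_i-\eta_k)y'+\eta(y_k-y_i)\big].\tag{16}$$

For $i=k$ the right side is $\sigma^2\Omega(P,P')$. For $P,P'\in W$ the last two terms together have modulus at most $0.9005+0.04<19/20$.

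For $\alpha\in\{0,\dots,N-1\}^{\mathbf N}$ let $P(\alpha)$ be the common point of the sets $T_{\alpha_1}\cdots T_{\alpha_j}W$, $j\ge1$. If $\alpha,\alpha'$ first differ at $j$, then by (15) and (16) the number $\Omega(P(\alpha),P(\alpha'))$ has the sign of $\alpha'_j-\alpha_j$ and modulus at least $\sigma^{2j-2}/20$.

For $s=(\alpha,\beta)$ with $\beta\in\{0,\dots,M-1\}^{\mathbf N}$, put $x_s:=(x^1,x^2)$ and $v_s:=v^1+v^2$, where

$$x^1:=\sum_j\frac{\alpha_j}{(N+1)^j},\quad x^2:=\sum_j\frac{\beta_j}{(M+1)^j},\quad v^1:=\sum_j\frac{M\alpha_j}{(MN)^j},\quad v^2:=\sum_j\frac{\beta_j}{(MN)^j}.$$

Since $M\alpha_j+\beta_j$ runs over all digits in base $MN$, the numbers $v_s$ fill $[0,1]$.

Let $t=(\alpha',\beta')$. If $\alpha,\alpha'$ first differ at $j$, then $|\Delta v^1|\le c(MN)^{-j}$, while $\Delta x^1$ has the sign of $\alpha'_j-\alpha_j$ and modulus at least $(N+1)^{-j}/N$. The corresponding estimates hold for $v^2$ and $x^2$. As $MN$ exceeds both $(N+1)/\sigma^2$ and $(M+1)^2$, we get

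$$|\Delta v^1|\le c\,\Omega(P(\alpha),P(\alpha'))\,\Delta x^1,\qquad|\Delta v^2|\le c\,(\Delta x^2)^2.$$

Writing $P(\alpha)=(z,y,\eta)$, set $\lambda_s:=(z+1,y)\ge0$ and $B_sh:=(ch_1,c\eta h_1)$. The sum of the last two inequalities gives (8).

Together with Cases 1 and 2, this proves e) for $(n,m)=(1,\infty)$, $(2,2)$ and $(3,0)$. A system remains a system when $x_s$, $\lambda_s$ and $B_s$ are extended by zeros. Hence e) holds for all the stated pairs.

*b) At most one constraint.* It remains to prove assertion c). We may take $m=1$, since $m=0$ corresponds to $\lambda_s=0$, $B_s=0$. We regard $B_s$ as a vector of $\mathbf R^2$.

We use two known results. First, a real function on $\mathbf R^2$ which is nondecreasing in each variable is differentiable almost everywhere [12]. Secondly, the critical values of a real function on $\mathbf R^2$ with Lipschitz gradient form a null set [5]. The latter has the following consequence.

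(S) *If $A\subset\mathbf R^2$ is bounded and for each $x\in A$ there is a $c_x$ with $|v(y)-v(x)|\le c_x|y-x|^2$ for all $y\in A$, then $v(A)$ is null.*

Indeed, on the closure of each set $\{c_x\le k\}$ the $C^{1,1}$ form of Whitney's extension theorem applies to $v$ with zero gradient.

Suppose that the values of some system do not form a null set. The closure of the system is a compact system. By a Borel selection and Lusin's theorem, there is a compact set of values, of positive measure, on which $x,\lambda,B$ can be chosen as continuous functions of $v$. By (9) the map $v\mapsto x$ is injective. We may therefore regard $v,\lambda,B$ as continuous functions on a compact set $A\subset\mathbf R^2$, with $v(A)$ of positive measure.

By (8) and (S), the image of $\{B=0\}$ is null. The rest of $A$ is covered by countably many compact sets, on each of which $|B-b|\le|b|/10$ for some $b\ne0$. Pass to one whose image is not null. After rotating the plane and replacing $(\lambda,B)$ by $(|b|\lambda,B/|b|)$, we have $|B-e_1|\le1/10$ on $A$, where $e_1=(1,0)$.

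Adding the two inequalities (8) for $x,y\in A$ gives

$$(\lambda(x)-\lambda(y))\,\langle B(x)+B(y),h\rangle\le2C|h|^2,\qquad h:=y-x.\tag{17}$$

If $|h_2|\le h_1$, it follows that $\lambda(x)-\lambda(y)\le4Ch_1$. Thus $\lambda(x)+4Cx_1$ is nondecreasing on $A$ for the order given by the rotated quadrant $\{|h_2|\le h_1\}$. Extend it to the plane by taking its supremum over the preceding points of $A$, or its minimum on $A$ if there are none. The extension is monotone, hence differentiable almost everywhere. By (9) and (S), the points of differentiability in $A$ have a null image under $v$. Choosing a compact set of values of positive measure which avoids this image, we may assume that *$A$ has area zero*.

Write $\omega(F)$ for the oscillation of $\lambda$ on $F$. We need a covering estimate. Let $0<\varepsilon\le1/10$ and $|b-e_1|\le1/10$. Let $F\subset A$ be compact, of diameter at most $\ell$, with $|B-b|\le\varepsilon$ on $F$. Take a grid of closed rectangles with side $r$ parallel to $b$ and side $r/\varepsilon$ perpendicular to it. If $F_1,\dots,F_J$ are their nonempty intersections with $F$, we claim that

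$$\sum_{j=1}^J\omega(F_j)\le c\Big(\frac{\varepsilon\ell}r+1\Big)(\omega(F)+\ell)+\frac{cJr}{\varepsilon^2},\tag{18}$$

where $c$ depends only on $C$.

At most $\varepsilon\ell/r+2$ columns of the grid parallel to $b$ meet $F$. In one column consider the pieces whose positions lie in one residue class modulo 4, ordered in the direction of $b$. Let their number be $J'$. If $x$ lies in one of them and $y$ in the next, then $\tau:=\langle h,b\rangle/|b|\ge3r$, and

$$\langle B(x)+B(y),h\rangle\ge2(|b|\tau-\varepsilon\tau-r)\ge\tau/2.$$

Since $|h|^2\le\tau^2+r^2/\varepsilon^2$, inequality (17) gives

$$\lambda(x)-\lambda(y)\le4C(\tau+r/\varepsilon^2).$$

Choose $x$ to maximize $\lambda$ on its piece and $y$ to minimize it on the next, and sum over consecutive pieces. The numbers $\tau$ add up to at most $\ell+J'r$. By telescoping, the sum of the $J'$ oscillations is at most

$$\omega(F)+4C(\ell+2J'r/\varepsilon^2).$$

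Summation over the four classes and over the columns proves (18).

We apply (18) twice. First take $F=A$, $b=e_1$, $\varepsilon=1/10$ and $r=\rho\le1$. This gives at most $c\rho^{-2}$ pieces $A_k$, of diameter at most $\ell:=11\rho$, with $\sum\omega(A_k)\le c/\rho$. Hence

$$\sum_k\ell\,(\omega(A_k)+\ell)\le c,\tag{19}$$

with $c$ independent of $\rho$.

Now fix any $0<\varepsilon\le1/10$, and choose $\rho$ so small that $B$ varies by at most $\varepsilon$ on each $A_k$. Apply (18) to $F=A_k$, taking for $b$ a value of $B$ on $A_k$. For $x,y$ in one piece $F_j$ we have $|\langle B(x),h\rangle|\le3r$. By (8), the diameter of $v(F_j)$ is therefore at most $3r\,\omega(F_j)+2Cr^2/\varepsilon^2$. Consequently

$$\operatorname{meas}v(A_k)\le c(\varepsilon\ell+r)(\omega(A_k)+\ell)+cJr^2/\varepsilon^2.$$

Here $Jr^2/\varepsilon$ is the total area of the rectangles meeting $A_k$. It tends to zero with $r$, because $A_k$ is compact and has area zero. Letting $r\to0$ and using (19), we obtain

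$$\operatorname{meas}v(A)\le c\,\varepsilon.$$

The constant does not depend on $\varepsilon$, so $v(A)$ is null. This contradiction establishes c) and completes the proof. □

## REFERENCES

[1] *Ioffe A. D.* and *Tichomirov V. M.:* Theory of Extremal Problems, North-Holland, Amsterdam, 1979.

[2] *Mezei I.:* General necessary condition for smooth-convex problems, Eötvös University, Budapest (received November 10, 1983).

[3] *Whitney H.:* A function not constant on a connected set of critical points, Duke Math. J. 1 (1935), 514–517.

[4] *Norton A.:* A critical set with nonnull image has large Hausdorff dimension, Trans. Amer. Math. Soc. 296 (1986), 367–376.

[5] *Bates S. M.:* Toward a precise smoothness hypothesis in Sard's theorem, Proc. Amer. Math. Soc. 117 (1993), 279–283.

[6] *Rataj J.* and *Zajíček L.:* Critical values and level sets of distance functions in Riemannian, Alexandrov and Minkowski spaces, arXiv:0911.4020.

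[7] *Barbet L., Dambrine M., Daniilidis A.* and *Rifford L.:* Sard theorems for Lipschitz functions and applications in optimization, Israel J. Math. 212 (2016), 757–790.

[8] *Milgrom P.* and *Segal I.:* Envelope theorems for arbitrary choice sets, Econometrica 70 (2002), 583–601.

[9] *Logunov A.* and *Zakharov D.:* A fractal-like configuration of point-line pairs for the minimal distance problem, arXiv:2511.10509.

[10] *Kozhevnikov A.:* Roughness of level sets of differentiable maps on Heisenberg group, arXiv:1110.3634.

[11] *Antonelli G.* and *Young R.:* Vertical curves and vertical fibers in the Heisenberg group, 2024 (preprint).

[12] *Chabrillac Y.* and *Crouzeix J.-P.:* Continuity and differentiability properties of monotone real functions of several real variables, Math. Programming Study 30 (1987), 1–16.
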